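# On the Cost of Restricting Nature in Robust POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust partially observable Markov decision processes (RPOMDPs) describe a game between an agent and *nature*, who picks the dynamics. Restricting nature to stationary policies looks like a simplification, and a model is called *stationary solvable* if one agent policy is optimal both with and without this restriction. In this paper, we determine the cost of such restrictions. We consider discounted, $\langle s,a\rangle$-rectangular interval models, and natures given by deterministic automata with any fixed number $m$ of memory states, where $m=1$ is the stationary case. First, with the discount factor in binary, approximating the normalized value within a small constant is EXPSPACE-complete, while it is in EXPTIME against an unrestricted nature. With a polynomial effective horizon, it is PSPACE-complete even if all beliefs are supported on at most two states (four if $m\ge2$), while the unrestricted problem then takes polynomial time. Second, near-optimal controllers against restricted natures can require doubly exponentially many nodes, while exponentially many suffice against an unrestricted nature. Third, distinguishing solvable models from models that are far from solvable is EXPSPACE-hard. All lower bounds hold for graph-preserving intervals of arbitrarily small fixed radius.

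## 1 Introduction

Robust POMDPs [RPOMDPs; 18] model an agent that knows neither the current state nor the exact dynamics. A *stationary* nature fixes the dynamics once, whereas a *dynamic* nature may change them at every step. With full observability and $\langle s,a\rangle$-rectangular uncertainty, both give the same optimal value [13]. With partial observability they do not [5], and several solvers target the stationary version [8, 10].

Krale et al. [14] propose to classify RPOMDPs by the subsets of nature policies that suffice to find an optimal agent policy. A model that is *solvable* for a single naive nature policy is a poor benchmark, since a POMDP solver may already handle it. They leave open whether *stationary* solvability can be exploited as well. The obvious approach would be to recognize the property and then plan against the smaller set of natures. This raises a basic question: does restricting nature make planning easier?

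We show that, in the worst case, it has the opposite effect, under the usual assumptions that the complexity classes in Table 1 differ. We work with discounted, rectangular interval models, and restrict nature to deterministic automata with any fixed number $m$ of memory states. Our contributions are the following.

**(1) We settle the complexity of approximate planning against such natures (Section 3).** We also show that approximately recognizing solvability is EXPSPACE-hard, although the model itself can be approximately solved in exponential time.

**(2) We show that fixed unknown parameters can act as an exponentially large memory (Section 4).** Five hidden bits and a secret key of polynomial length suffice to check an exponentially long interactive computation.

**(3) We show that rectangularity does not prevent this (Section 5).** One construction lets the agent force a stationary nature to use nearly equal probabilities at different states. Another forces a nature with $m$ memory states to spend all of them on a side task.

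| | Dynamic nature | Nature with $m$ memory states |
|---|---|---|
| Polynomial horizon, belief supports of size at most 2 (4 if $m\ge 2$) | in P | **PSPACE-complete** |
| Discount factor in binary | in EXPTIME | **EXPSPACE-complete** |
| Nodes of a near-optimal controller | exponentially many suffice | **doubly exponentially many can be necessary** |

Table 1: Planning in rectangular interval RPOMDPs, up to a small constant error in the normalized value.

## 2 Preliminaries: Robust POMDPs and Restricted Natures

We write $\Delta(X)$ for the distributions over $X$, and $[P]\in\{0,1\}$ for the truth value of $P$. All input numbers are rational and written in binary.

**Definition 1 (Interval RPOMDP).** *An interval RPOMDP is a tuple $\mathcal M=\langle S,A,\Omega,\mathrm{obs},\mathcal U,R,s_0,\gamma\rangle$, with:*

- *finite sets $S,A,\Omega$ of states, actions and observations, and a map $\mathrm{obs}\colon S\to\Omega$;*
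- *an uncertainty set $\mathcal U=\prod_{s,a}\mathcal U_{s,a}$, where each $\mathcal U_{s,a}\subseteq\Delta(S)$ is nonempty and given by one closed interval per successor;*
- *rewards $R\colon S\times A\to[0,1]$, an initial state $s_0$, and a discount factor $\gamma\in[0,1)$.*

**Structural assumptions.** All models are *graph-preserving*: an interval that contains $0$ equals $\{0\}$. In a *$\rho$-coin model*, each $\mathcal U_{s,a}$ is a singleton or has exactly two successors, both with interval $[\frac12-\rho,\frac12+\rho]$. The *effective horizon* is $H=1/(1-\gamma)$. For an action-observation history $h$, let $B(h)$ be the set of possible current states, i.e., the support of the belief. The *width* of a model is $\max_h|B(h)|$.

**Policies.** An agent policy maps action-observation histories to $\Delta(A)$. A *$K$-controller* has at most $K$ nodes and a random initial node. It samples an action from its node and the current observation, and samples its next node from these, the action, and the next observation. An *$\infty$-controller* is an arbitrary policy. By Kuhn's theorem, controllers and mixtures of policies are equivalent to policies.

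A nature policy maps each history $s_0a_0\dots s_ta_t$ to an element of $\mathcal U_{s_t,a_t}$. We denote the set of all of them by $\Theta_\infty$. A policy in $\Theta_m\subseteq\Theta_\infty$ has $m$ memory states, one of which is initial. In memory state $y$ it uses an assignment $u^y\in\mathcal U$, and after a transition $(s,a,s')$ it updates its memory as a deterministic function of $(y,s,a,s')$. Thus, $\Theta_1$ is the set of stationary policies.

**Objective.** We use the normalized value $V^{\pi,\theta}=(1-\gamma)\,\mathbb E_{\pi,\theta}\sum_t\gamma^tR(s_t,a_t)\in[0,1]$. For $m\in\{1,2,\dots,\infty\}$, let
$$V_m^\pi=\inf_{\theta\in\Theta_m}V^{\pi,\theta},\qquad V_m=\sup_\pi V_m^\pi .$$
In [14], the dynamic nature also sees the agent's memory. This does not affect $V_\infty$, since the agent can use its history as its memory.

**Definition 2 (Solvability, after [14]).** *A model is $\Theta_m$-solvable if one policy attains both $V_m$ and $V_\infty$. We measure failure of this property by the* defect
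$$\inf_\pi\max\{V_m-V_m^\pi,\;V_\infty-V_\infty^\pi\}.$$

## 3 The Cost of Restricting Nature

We start with two upper bounds, proved in Appendix A. Both use known techniques and serve as points of comparison.

**Proposition 1.** *For an interval RPOMDP of width $k$ and $\varepsilon\in(0,1)$, one can compute $V_\infty$ within $\varepsilon$, together with a controller $\pi$ satisfying $V^\pi_\infty\ge V_\infty-\varepsilon$, in time $\mathrm{poly}(|\mathcal M|)\cdot(2|S|H/\varepsilon)^{O(k)}$. The controller has $(2|S|H/\varepsilon)^{O(k)}$ nodes.*

**Proposition 2.** *For an interval RPOMDP and finite $m$, one can compute $V_m$ within $\varepsilon$ in space $\mathrm{poly}(|\mathcal M|,m,H,1/\varepsilon)$.*

The bound of Proposition 1 is always at most exponential, and it is polynomial for bounded width and polynomial $H/\varepsilon$. It also covers each individual POMDP in the uncertainty set.

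From now on, fix an integer $m\ge1$ and rationals $\rho,\varepsilon\in(0,\frac14]$. Polynomials may depend on these constants. Let $\kappa=1$ if $m=1$, and $\kappa=2$ otherwise.

**Theorem 1.** *For every language $\mathcal L\in\mathrm{EXPSPACE}$, there is a polynomial-time map from words $w$ to $\rho$-coin models of width at most $64\kappa$ such that*
$$V_m\ge1-\varepsilon\ \text{ if }w\in\mathcal L,\qquad V_m\le\varepsilon\ \text{ if }w\notin\mathcal L,\qquad V_\infty\le\varepsilon\ \text{ in both cases}.$$
*For $\mathcal L\in\mathrm{PSPACE}$, the same holds with width at most $2\kappa$ and $H\le\mathrm{poly}(|w|)$. Hence, distinguishing $V_m\ge1-\varepsilon$ from $V_m\le\varepsilon$ in interval RPOMDPs is EXPSPACE-complete, and it is PSPACE-complete if a bound on $H$ is given in unary.*

At width one, the model is a robust MDP and all $V_m$ coincide [13]. For stationary natures, hardness therefore begins as soon as the agent can be unsure between two states. The next separation needs no complexity assumption.

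**Theorem 2.** *For all large $n$, there is a $\rho$-coin model of size $\mathrm{poly}(n)$ and width at most $64\kappa$ with $V_m\ge1-\varepsilon$, in which every controller $\pi$ with at most $2^{2^n}$ nodes has $V_m^\pi\le\varepsilon$.*

Lastly, we consider the task of certifying a benchmark.

**Theorem 3.** *Distinguishing $\Theta_m$-solvable models from models with defect at least $\frac15$ is EXPSPACE-hard for $\rho$-coin models of width at most $64\kappa$. It is PSPACE-hard for $\rho$-coin models of width at most $2\kappa$ with a bound on $H$ given in unary.*

Appendix A.3 derives these theorems from the next two sections.

## 4 Computing with a Secret Key

We first isolate what a fixed, unknown parameter can do.

**Definition 3 (Key program).** *A key program has a read-only bit string $x$, the* key*, and a register $r\in\{0,1\}^b$, initially zero. It has finitely many lines, one of which is initial, of the following forms:*

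- *choose: the agent selects one of two distinct next lines;*
- *flip: a fair coin selects one of two distinct next lines;*
- *open $j$: the bit $x_j$ selects one of two distinct next lines;*
- *update $(j,f)$: set $r\leftarrow f(r,x_j)$ and go to a fixed next line;*
- *assert $g$: go to a fixed next line if $g(r)$ holds, and to lose otherwise;*
- *the terminal lines win and lose.*

*The agent observes the lines, but neither the key nor the register.*

A program is *$T$-winnable* if one policy wins within $T$ steps with probability one for every key. It is *$(T,K)$-blocked* if, for a uniformly random key, every $K$-controller loses within $T$ steps with probability at least $\frac18$.

**Lemma 1.** *For $\mathcal L\in\mathrm{EXPSPACE}$, one can compute from $w$ in polynomial time a number $T$ and a key program with $b=5$ that is $T$-winnable if $w\in\mathcal L$ and $(T,\infty)$-blocked otherwise. For $\mathcal L\in\mathrm{PSPACE}$, the same holds with $b=0$ and $T\le\mathrm{poly}(|w|)$.*

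**Lemma 2.** *For all large $n$, there are $T\le2^{\mathrm{poly}(n)}$ and a key program of size $\mathrm{poly}(n)$ with $b=5$ that is both $T$-winnable and $(T,2^{2^n})$-blocked.*

The proofs are in Appendix B. Intuitively, the register holds one value for each possible key, so to the agent it is a table of exponential size. We store a fingerprint of a long tape in this table, and let the agent recite the tape whenever it is needed.

## 5 From Key Programs to Rectangular Models

**Theorem 4.** *Given a key program $P$ and a number $T$, one can construct in time $\mathrm{poly}(|P|,2^b,\log T)$ a $\rho$-coin model of width at most $2^{b+1}\kappa$ with $H\le T\cdot\mathrm{poly}(|P|,2^b,\log T)$ and $\gamma\ge1-\varepsilon$, such that:*

1. *if $P$ is $T$-winnable, then $V_m\ge1-\varepsilon$;*
2. *if $P$ is $(T,K)$-blocked, then $V_m^\pi\le\varepsilon$ for every $K$-controller $\pi$;*
3. *$V_\infty\le\varepsilon$.*

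We would like nature to hold the key, but there are three obstacles. Nature chooses small real biases rather than bits. By rectangularity, it may answer the same query differently in different states. If it has memory, it may also change its answers over time. We remove these obstacles in turn, with proofs in Appendix C.

**Goal models.** A *goal model* is a $\rho$-coin model without rewards or discounting, with absorbing states *win* and *lose* that have their own observations. In all other states, actions we do not specify lead to *lose*, and an action *quit* is never specified. We delete unreachable states after each construction.

A goal model is *$(p,T)$-winnable against* a set $\Theta$ of nature policies if one policy wins within $T$ steps with probability at least $p$ against each $\theta\in\Theta$. It is *$(p,K)$-blocked by* $\Theta$ if, for some finitely supported distribution over $\Theta$, every $K$-controller wins with probability at most $p$.

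### 5.1 Reading and auditing the key

A goal model has *typed coins* if every uncertain transition has the following form. It starts in a state $c$, called a *coin*, with observation *coin*. The only specified action in $c$ is *go*, which leads to $c^0$ or $c^1$. These states have observations $0$ and $1$ and no other predecessor. Each coin carries a label $t(c)$, its *type*.

A stationary nature assigns a probability $u_c$ to each $c^1$. It is *$\eta$-tied* if there are numbers $v_\tau$, one per type, with $|u_c-v_{t(c)}|\le\eta$ for all $c$.

**Lemma 3 (Reading).** *Given $P$ and $T$, one can construct in time $\mathrm{poly}(|P|,2^b,\log T)$ a goal model with typed coins and width at most $2^{b+1}$, such that:*

- *(a) if $P$ is $T$-winnable, it is $(\frac{63}{64},O(T\log 2T))$-winnable against the $\frac\rho4$-tied natures;*
- *(b) if $P$ is $(T,K)$-blocked, it is $(\frac{57}{64},K)$-blocked by the $0$-tied natures;*
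- *(c) it is $(\frac{57}{64},\infty)$-blocked by $\Theta_\infty$.*

Being tied is a non-rectangular constraint. The next lemma lets the agent enforce it.

**Lemma 4 (Audit).** *Let $\mathcal N$ be a goal model of width $k$ with $C\ge1$ typed coins, let $\eta\in(0,1]$, and put $\beta=\eta^2/(4C)$. One can construct in polynomial time a goal model $\mathcal N'$ of width at most $\max\{2,k\}$, such that:*

- *(a) if $\mathcal N$ is $(p,T)$-winnable against the $\eta$-tied natures, then $\mathcal N'$ is $(\frac{1+\beta p}2,T+7)$-winnable against $\Theta_1$;*
- *(b) if $\mathcal N$ is $(p,K)$-blocked by the $0$-tied natures (or by $\Theta_\infty$), then $\mathcal N'$ is $(\frac{1+\beta p}2,K)$-blocked by $\Theta_1$ (or by $\Theta_\infty$, respectively).*

Intuitively, an audit places the agent at either a coin or a reference coin, without saying which, and lets it bet on the difference. The audit must use the original coin, so the state cannot record that an audit is taking place. Only the agent's belief distinguishes an audit from a normal run, and the payoffs make it unprofitable to pass one off as the other.

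### 5.2 Occupying nature's memory

A nature with memory could recognize audits. We therefore give it something else to remember.

**Lemma 5 (Memory).** *Let $m\ge2$, and let $\mathcal N$ be a goal model of width $k$ in which all nonzero lower bounds on transition probabilities are at least $\mu$. Put $\lambda=\mu\rho/(16m^2|S||A|)$. One can construct in polynomial time a goal model $\mathcal N'$ of width at most $\max\{3,2k\}$, such that:*

- *(a) if $\mathcal N$ is $(\frac34,T)$-winnable against $\Theta_1$, then $\mathcal N'$ is $(\frac12+\frac{3\lambda}{32},T+6)$-winnable against $\Theta_m$;*
- *(b) if $\mathcal N$ is $(\frac14,K)$-blocked by $\Theta_1$ (or by $\Theta_\infty$), then $\mathcal N'$ is $(\frac12+\frac{2\lambda}{32},K)$-blocked by $\Theta_m$ (or by $\Theta_\infty$, respectively).*

Intuitively, nature is shown one of $m$ symbols and must be able to reproduce it at any time. Checking this across single transitions already determines its memory along runs of any length.

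Both lemmas leave a small gap, which we amplify.

**Lemma 6 (Repetition).** *Let $\mathcal N$ be a goal model, $0\le p_0<p_1\le1$, $\delta\in(0,1)$, and let $\ell\ge2\ln(1/\delta)/(p_1-p_0)^2$ be an integer. One can construct in time $\mathrm{poly}(|\mathcal N|,\ell)$ a goal model $\mathcal N'$ of no larger width, such that for each $i\in\{1,2,\dots,\infty\}$:*

- *(a) if $\mathcal N$ is $(p_1,T)$-winnable against $\Theta_i$, then $\mathcal N'$ is $(1-\delta,\ell(T+1))$-winnable against $\Theta_i$;*
- *(b) if $\mathcal N$ is $(p_0,K)$-blocked by $\Theta_i$, then $\mathcal N'$ is $(\delta,K)$-blocked by $\Theta_i$.*

## 6 Related Work

**RPOMDP semantics and complexity.** Bovy et al. [5] show that static and dynamic uncertainty give different values, and Krale et al. [14] construct models that are not stationary solvable. Latha et al. [15] relate dynamic RPOMDPs to partially observable stochastic games. Both semantics inherit PSPACE-hardness and the undecidability of exact discounted planning from POMDPs [19, 16], but these bounds do not separate them. EXPSPACE-completeness is known for succinctly represented POMDPs with exponential horizon [17]. Our models list their states explicitly, and our hardness holds at constant error.

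**Related settings.** Suilen and Pérez [21] classify fully observable robust MDPs under static semantics. Exact planning is P-complete with $\langle s,a\rangle$-rectangularity and undecidable without rectangularity. Bovy et al. [6] show that several POMDP subclasses become PSPACE-complete when nature picks from an explicit list of environments. Such a list couples different states by definition, whereas we have to enforce the coupling through incentives.

**Techniques.** Letting a prover hold the memory of a small verifier comes from space-bounded interactive proofs [7]. Our fingerprints follow the memory checkers of Blum et al. [4] and use the small-bias construction of Alon et al. [2]. Making a satisfying assignment reveal information that is tested later also appears in [6], and consistency checks between local copies appear in hardness proofs for robust regret [9]. Proposition 1 combines self-generating payoff sets [1] with the backup for one-sided games [12]. Proposition 2 uses multiplicative weights to save space, as in [11].

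## 7 Conclusion & Discussion

In this paper, we showed that bounding nature's memory by any constant makes approximate planning in rectangular interval RPOMDPs EXPSPACE-complete and can force doubly exponential controllers. The dynamic semantics is thus more conservative, but has better worst-case guarantees for planning.

**Limitations.** Our results are worst-case statements, and the EXPSPACE and controller lower bounds use an exponential effective horizon. Our restricted natures update their memory deterministically and do not see the agent's memory. We show that recognizing solvability and general planning against stationary natures are hard. We do not exclude algorithms that profit in some other way from a promise of stationary solvability.

**Practical recommendations.** Small belief supports and rectangular uncertainty do not make a benchmark easy under stationary semantics. Moreover, solvability is best established for specific benchmark families, as in [14], since no polynomial-time test can work for all models.

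## A The Cost of Restricting Nature

### A.1 Proof of Proposition 1

Let $\delta=1/\lceil2H/\varepsilon\rceil$. There are at most $(|S|+1)^k$ nonempty sets $B(h)$, and graph search finds them. Let $B_{a,o}$ be the set of $a$-successors of $B$ with observation $o$. A *node* is a pair $(B,\alpha)$ of such a set and a vector $\alpha\in\{0,\delta,\dots,1\}^B$.

A set $X$ of nodes *sustains* $(B,\alpha)$ if there are $\sigma\in\Delta(A)$ and, for each nonempty $B_{a,o}$, a distribution $\tau_{a,o}$ over nodes $(B_{a,o},\alpha')\in X$, such that for all $s\in B$,
$$\alpha(s)\le\delta+\sum_a\sigma(a)\Big[(1-\gamma)R(s,a)+\gamma\min_{P\in\mathcal U_{s,a}}\sum_{s'}P(s')\,\mathbb E_{\alpha'\sim\tau_{a,\mathrm{obs}(s')}}\alpha'(s')\Big].\tag{1}$$
After dualizing the minima, this is a linear feasibility problem in the variables $\sigma(a)$ and $\sigma(a)\tau_{a,o}(\alpha')$ and the dual variables. Start with all nodes and repeatedly delete nodes that the remaining set does not sustain. The result $X^*$ is the largest set that sustains all its members.

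The witnesses in (1) define a controller on $X^*$. Unrolling (1) shows that, from node $(B,\alpha)$ and state $s\in B$, it earns at least $\alpha(s)-\delta H$. This holds even if nature sees the nodes.

Conversely, fix a policy $\pi$. Let $\alpha_h(s)$ be the worst-case value of its continuation after $h$, started in $s\in B(h)$. Nature chooses independently after different histories, so these vectors satisfy (1) with equality and without the term $\delta$, where $\sigma=\pi(h)$ and $\alpha'=\alpha_{hao}$. Rounding all vectors down to the grid gives a set that sustains its members, and hence a subset of $X^*$.

Thus, the largest $\alpha^*$ with $(\{s_0\},\alpha^*)\in X^*$ satisfies $V_\infty-\delta\le\alpha^*\le V_\infty+\delta H$. The controller started there loses at most $\delta+\delta H\le\varepsilon$. ∎

### A.2 Proof of Proposition 2

Truncate rewards after $n=O(H\log(4/\varepsilon))$ steps, which changes values by at most $\varepsilon/4$. Let $D\ge4n|S|/\varepsilon$ be a common multiple of the denominators of all interval bounds. Each $P\in\mathcal U_{s,a}$ can be rounded, within $\mathcal U_{s,a}$, to multiples of $1/D$ with error at most $1/D$ per entry. By coupling, restricting nature to such distributions changes truncated values by at most $\varepsilon/4$. The remaining policies in $\Theta_m$ have descriptions of some polynomial length $d$.

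Let $f(\pi,\theta)\in[0,1]$ be the truncated payoff, and $v$ the value of the resulting finite game. Put $\nu=\varepsilon/4$ and $I=\lceil d/\nu^2\rceil$. For $i=1,\dots,I$, define
$$w_i(\theta)=\prod_{j<i}\big(1-\nu f(\pi_j,\theta)\big),$$
and let $\pi_i$ be a deterministic policy maximizing $\sum_\theta w_i(\theta)f(\pi,\theta)$. Against the normalized weights, $\pi_i$ earns at least $v$. The multiplicative weights bound [3, Theorem 2.1] therefore gives, for every $\theta$,
$$Iv\le(1+\nu)\sum_if(\pi_i,\theta)+d/\nu .$$
Hence $\min_\theta\frac1I\sum_if(\pi_i,\theta)$ lies in $[v-\varepsilon/2,v]$.

It remains to compute this number. Let $r_\theta(h,a)$ be the contribution to $f$ of playing $a$ after $h$, given that the agent plays the actions in $h$. The forward algorithm on states and nature memories computes it in polynomial time. Then $\pi_i(h)$ is the first maximizer in
$$Q_i(h)=\max_a\Big[\sum_\theta w_i(\theta)r_\theta(h,a)+\sum_oQ_i(hao)\Big],$$
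with $Q_i=0$ at depth $n$. Moreover, $f(\pi_i,\theta)$ is the sum of $r_\theta(h,\pi_i(h))$ over the histories consistent with $\pi_i$.

We recompute each quantity whenever it is needed. Since $w_i$ only refers to earlier rounds, the recursion has depth $O(In)$. All numbers share a denominator of polynomial length, so each call needs polynomial space. ∎

### A.3 Proofs of Theorems 1–3

The reductions in Theorem 1 combine Lemma 1 with Theorem 4, and membership follows from Proposition 2. Theorem 2 combines Lemma 2 with Theorem 4.

For Theorem 3, take the model of Theorem 1 with $\varepsilon=\frac1{100}$, so that $\gamma\ge\frac{99}{100}$. Its only reward is $1$ in the absorbing state *win* (Appendix C.5). Add a new initial state with two actions: *safe* leads to *win* or *lose* with equal probability, and *play* leads to the old initial state. The safe action has value $\gamma/2$.

If $w\notin\mathcal L$, playing guarantees at most $\gamma\varepsilon$ against both $\Theta_m$ and $\Theta_\infty$. So the safe action is optimal against both, and the model is $\Theta_m$-solvable.

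If $w\in\mathcal L$, the new model has $V_\infty=\gamma/2$ and $V_m\ge\gamma(1-\varepsilon)$. A policy that picks *play* with probability $p$ has
$$V_\infty-V_\infty^\pi\ge\gamma p\big(\tfrac12-\varepsilon\big),\qquad V_m-V_m^\pi\ge\gamma\big(\tfrac{1-p}2-\varepsilon\big).$$
These sum to at least $\gamma(\frac12-2\varepsilon)$, so the defect is at least $\gamma(\frac14-\varepsilon)>\frac15$. ∎

## B Computing with a Secret Key

We use IP = PSPACE [20] in the following form. Every language in PSPACE has a polynomial-time public-coin verifier, which some prover convinces with probability one on members, and no prover convinces with probability above $\frac12$ on non-members. By padding, every language in EXPSPACE has such a verifier with running time $2^{\mathrm{poly}(|w|)}$.

### B.1 Proof of Lemma 1 for PSPACE

Apply the Cook–Levin reduction to the verifier's final decision. This gives a CNF formula whose variables are set in a fixed order, each by the prover or by a fair coin. The prover sets the auxiliary variables last. It can satisfy the formula surely if $w\in\mathcal L$, and with probability at most $\frac12$ otherwise.

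The key has one bit per literal. First, the program sets the variables in order by *choose* and *flip* lines. After each variable, it opens the key bit of the literal that became true, and then forgets the value of the variable. Second, for each clause, the agent chooses one of its literals and predicts that literal's key bit. The program opens the bit and goes to *lose* if the prediction is wrong. After the last clause it goes to *win*. The program is acyclic and of polynomial size, and we let $T$ be its number of lines.

If $w\in\mathcal L$, the agent satisfies the formula and only predicts bits it has seen. If $w\notin\mathcal L$, the opened bits are independent of future flips, so the formula is false with probability at least $\frac12$. In that case the agent either loses earlier or reaches a first moment at which it names a false literal. The corresponding key bit is uniform given the agent's view. Thus, the agent loses with probability at least $\frac14$. ∎

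### B.2 Proof of Lemma 1 for EXPSPACE

Write the verifier, with $w$ hard-wired, as a Turing machine $\mathcal V$ of polynomial size with one binary tape, initially zero. Its control can execute *choose* and *flip*, and it ends in *win* or *lose*. It uses at most $N=2^n$ steps and cells, where $n\le\mathrm{poly}(|w|)$.

**Checked tapes.** Suppose each cell $l$ of a tape has a Boolean function $g_l(x)$ of the key. Using two register bits $a,a'$, define two operations:

- *toggle$(i)$:* set $a\leftarrow a\oplus g_i(x)$.
- *fetch$(i)$:* set $a'\leftarrow0$. For each cell $l$ in turn, let the agent choose a bit $W'_l$, and set $a'\leftarrow a'\oplus g_l(x)$ if $W'_l=1$. Remember only $W'_i$. Finally, assert $a=a'$ and return $W'_i$.

Let $W_l$ be the parity of the number of toggles of cell $l$. Then $a=\bigoplus_lW_lg_l(x)$ between operations. We call a fetch *truthful* if $W'=W$, in which case its assertion holds. Otherwise, the assertion fails exactly if $\bigoplus_{l\in E}g_l(x)=1$, where $E\neq\emptyset$ is the set of cells in which $W$ and $W'$ differ.

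**The short tape.** For a tape of polynomial length, let the $g_l$ be distinct key bits. Both operations then unroll into polynomially many lines, and an untruthful fetch fails for half of the keys.

A key program of polynomial size can thus simulate any machine $\mathcal B$ of polynomial size and space. The line stores the control state and head position of $\mathcal B$, and each step uses one fetch and at most one toggle. The control of $\mathcal B$ may itself execute *choose* and *flip*, as well as *update* and *assert* on three further register bits.

**The long tape.** We let $\mathcal B$ simulate $\mathcal V$ for at most $N$ steps, and go to *lose* if $\mathcal V$ has not stopped by then. It stores the control state, head position and step count of $\mathcal V$. The tape of $\mathcal V$ is a second checked tape, using two of the three further bits.

For this tape, the key contains $(\xi,\zeta)\in\mathbb F^2$, where $\mathbb F=\mathrm{GF}(2^{n+1})$. Following [2], let
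$$g_l=\langle\xi^l,\zeta\rangle\qquad(0\le l<N),$$
where the inner product of bit vectors is taken modulo two. For $E\ne\emptyset$, the polynomial $\sum_{l\in E}\xi^l$ is nonzero and has fewer than $N$ roots, so it is nonzero for more than half of all $\xi$. For each such $\xi$, half of all $\zeta$ give inner product one. An untruthful fetch therefore fails for at least a quarter of the keys.

To add $g_l$ to a register bit, $\mathcal B$ enumerates all candidates $(\hat\xi,\hat\zeta)\in\mathbb F^2$ and computes $\langle\hat\xi^l,\hat\zeta\rangle$ on the short tape. Whenever the result is one, it sets the fifth register bit $e$ to one. It then compares the candidate with $(\xi,\zeta)$ bit by bit, using updates that clear $e$ on a mismatch, and adds $e$ to the target bit. Exactly one candidate matches, so the total added is $g_l$. All of this, including finding a representation of $\mathbb F$, takes polynomial space.

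Whatever the agent chooses, $\mathcal B$ halts within $2^{\mathrm{poly}(|w|)}$ steps. We can thus pick $T\le2^{\mathrm{poly}(|w|)}$ such that every run, within $T$ steps, either terminates or completes its first untruthful short fetch.

**Correctness.** If $w\in\mathcal L$, the agent fetches truthfully and acts as the convincing prover. It wins for every key.

For soundness, fix the flips and the agent's random choices. The *blind run* is the sequence of lines obtained by skipping all assertions. The program has no *open* lines, so the blind run does not depend on the key. The true run follows it until an assertion fails. Call the blind run *honest* if all its fetches are truthful. We claim:

> (∗) If the blind run is not honest, the true run loses within $T$ steps for at least a quarter of the keys.

Indeed, if the blind run has an untruthful short fetch, the first one fails for half of the keys. Otherwise, $\mathcal B$ is simulated correctly, and the first untruthful long fetch fails for at least a quarter of the keys.

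Now let $w\notin\mathcal L$. A prover can generate the blind run from the public coins and relay the agent's messages while the run is honest. Hence, the blind run is honest and winning with probability at most $\frac12$. An honest run that is not winning loses for every key. Together with (∗), the agent loses within $T$ steps with probability at least $\frac12\cdot\frac14=\frac18$. ∎

### B.3 Proof of Lemma 2

Apply the construction of B.2 to a machine $\mathcal V$ that flips $F=2^{n+1}$ coins, stores them in fixed cells, takes one final step, and wins. This machine has size $\mathrm{poly}(n)$ and takes $2^{O(n)}$ steps. The resulting program $P$ is $T$-winnable by truthful play.

Consider the blind run of a $K$-controller. Let $\nu$ be the pair of line and node at the start of the long fetch for the final step. It takes at most $K|P|$ values, and given $\nu$, the rest of the blind run is independent of the past. Let $q_\nu(\omega)$ be the probability that this fetch reports $\omega\in\{0,1\}^F$ in the cells storing the flips. Each $\omega$ is flipped with probability at most $2^{-F}$, so
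$$\Pr(\text{honest})\le\sum_\nu\sum_\omega2^{-F}q_\nu(\omega)\le K|P|\,2^{-F}.$$
For $K=2^{2^n}$ and large $n$, this is at most $\frac12$. Claim (∗) completes the proof. ∎

## C From Key Programs to Rectangular Models

### C.1 Proof of Lemma 3

**Construction.** Add a key bit $x_0$, and precede $P$ by a prefix that opens $x_0$ twice and loses if the results differ. Choose an integer $L=O(\log2T)$ with
$$(T+2)\,e^{-\rho^2L/4}\le\tfrac1{64}.$$
The state stores the line and the register. Lines that do not access the key become transitions without uncertainty. An access to $x_j$ becomes the following *read*, during which only the action *go* is specified.

1. Pick a pad bit $d$, uniformly for an *update* and equal to $0$ for an *open*.
2. Toss $L$ coins of type $(j,d)$, followed by $L$ coins of type $(j,1-d)$. Let $D$ be the number of ones in the first batch minus the number in the second.
3. If $D>\rho L$, return $d$. If $D<-\rho L$, return $1-d$. Otherwise, go to *win*.

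The line is executed with the returned bit in place of $x_j$, and the pad is discarded. During a read, the state also stores the pad, the number of tosses, and the running difference, so each such configuration has its own coin.

Each coin is preceded by an ordinary state, i.e., one that is neither a coin nor a coin outcome. Ordinary states display everything except the register and the pad. The history therefore always determines everything except these $b+1$ bits, which gives the width bound.

**(a)** Fix a $\frac\rho4$-tied nature with witnesses $v$. Define a key by picking $x_j$ with $v_{(j,x_j)}\ge v_{(j,1-x_j)}$. In a read with $d=x_j$, the conditional means of the $2L$ increments of $D$ sum to at least $-\rho L/2$. Each increment ranges over an interval of length one. By the Azuma–Hoeffding inequality, the read returns $1-x_j$ with probability at most
$$\exp\big(-2(\rho L/2)^2/(2L)\big)=e^{-\rho^2L/4}.$$
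The case $d\ne x_j$ is symmetric.

The agent follows its winning policy for $P$. Unless one of the first $T+2$ reads returns a wrong bit, it wins, either during a read or at the end of the program. This takes $O(TL)$ steps.

**(b)** Nature draws a uniform key $x$. It gives probability $\frac12+\rho$ to all coins of type $(j,x_j)$, and $\frac12-\rho$ to those of type $(j,1-x_j)$. By Hoeffding's inequality, a read fails to return $x_j$ with probability at most $e^{-\rho^2L}$.

The law of the outcomes in a read depends only on $d\oplus x_j$. In an *update*, this bit is uniform and independent of the key and the past. In an *open*, it equals $x_j$, which the next line of $P$ reveals.

A $K$-controller for the model thus yields a $K$-controller for $P$. In its node update, the latter privately samples the outcomes of the read and runs the former through them. If the former plays an unspecified action, it loses, and the latter continues arbitrarily. The prefix is independent of the rest of the key and only affects the distribution of the initial node.

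Under this coupling, the model is lost whenever $P$ is lost within $T$ steps and the first $T+2$ reads are correct. So the agent wins with probability at most $\frac78+\frac1{64}=\frac{57}{64}$.

**(c)** Nature uses the probabilities from (b) for $x_0=0$ in the first read, and those for $x_0=1$ in the second. The agent then loses in the prefix with probability at least $\frac{63}{64}$. ∎

### C.2 Proof of Lemma 4

**Construction.** Rename the losing state of $\mathcal N$ to *draw*, and let every action there lead to *win* or a new state *lose* with equal probability. Add a *reference coin* $r_\tau$ for each type $\tau$, with the same observations as other coins. Add two observable states $\mathrm{hub}_0$ and $\mathrm{hub}_1$.

From a new initial state, *go* leads to the old initial state with probability $\beta$, and to $\mathrm{hub}_0$ otherwise. In both hubs, each old coin $c$ has an action $\mathrm{test}_c$, which leads to $c$ or $r_{t(c)}$ with equal probability.

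Define the *sign* of an outcome state by $e(c^o)=o$ for old coins and $e(r_\tau^o)=1-o$ for reference coins. In outcome states, we add the following actions:

- *probe* leads to $\mathrm{hub}_e$, where $e$ is the sign;
- $\mathrm{bet}_i$, for $i\in\{0,1\}$, ends the game. It wins with probability $\frac12[i=e]$ at an old coin, and $\frac12+\frac12[i=e]$ at a reference coin.

All other actions in $r_\tau^o$ lead to *lose*.

After $\mathrm{test}_c$, the supports are $\{c,r_{t(c)}\}$ and then $\{c^o,r_{t(c)}^o\}$. As every old coin is reachable in $\mathcal N$, each other support is a singleton or a subset of a support of $\mathcal N$. This gives the width bound.

**(a)** If sent to the old initial state, the agent follows its policy for $\mathcal N$ and quits after $T$ steps. It then wins with probability at least $\frac12+\frac q2$, where $q$ is its probability of winning $\mathcal N$ within $T$ steps.

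If sent to the hub, the agent picks an old coin $c$ uniformly. It tests $c$, probes, and sees a sign $e$. It then tests $c$ again and bets on $e$. Let $\Delta_c=u_c-u_{r_{t(c)}}$. The two signs are independent, and each is one with probability $(1+\Delta_c)/2$. They agree with probability $(1+\Delta_c^2)/2$, so the bet wins with probability $\frac12+\Delta_c^2/4$.

In total, the agent wins within $T+7$ steps with probability at least
$$\frac12+\frac{\beta q}2+\frac{1-\beta}{4C}\sum_c\Delta_c^2 .$$
If all $|\Delta_c|\le\eta$, then nature is $\eta$-tied and $q\ge p$. Otherwise, the last term is at least $(1-\beta)\beta\ge\beta/2\ge\beta p/2$.

**(b)** We first show that, if nature fixes $u_c=u_{r_{t(c)}}$ for all $c$, no policy wins from a hub with probability above $\frac12$. This holds even if the agent knows $u$. We bound the probability of winning within $n$ steps, by induction on $n$.

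After $\mathrm{test}_c$, the choice between $c$ and $r_{t(c)}$ is independent of the next two observations, and hence of the next two actions. There are three cases:

- The actions are *go* and *probe*. The agent returns to a hub, where the induction hypothesis applies.
- The actions are *go* and a bet. The two possible states have opposite signs, so the bet wins with probability exactly $\frac12$.
- In every other case, the agent loses in the reference branch, which has probability $\frac12$.

Now draw a nature policy from the blocking distribution for $\mathcal N$. In the tied case, give each reference coin the probability of its type. In the dynamic case, follow the drawn policy until a hub is visited, and use probability $\frac12$ for all coins from then on.

Suppose the agent is sent to the old initial state. Until its first new action, it acts as a $K$-controller for $\mathcal N$. So it reaches *win* without using a new action or *draw* with probability at most $p$. Every other way to win passes through *draw*, a bet at an old coin, or a hub, each worth at most $\frac12$. The total winning probability is thus at most
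$$\frac{1-\beta}2+\beta\,\frac{1+p}2=\frac{1+\beta p}2.\qquad∎$$

### C.3 Proof of Lemma 5

**Construction.** Let $Z=\{1,\dots,m\}$. The new model has one *real* copy of $\mathcal N$, and one *ghost* copy for each symbol $z\in Z$ and each mode in $\{\text{run},\text{drill}\}$. All copies have the observations of $\mathcal N$ and their own uncertain transitions. Their copies of *win* and *lose* are ordinary states, and there are new terminal states.

The first transition picks $z$ and the mode uniformly. It also picks a state $s$, which is $s_0$ in run mode and uniform over $S$ in drill mode, and displays $(z,\text{mode},s)$. The second transition moves to $s$ in the real copy or in the matching ghost copy, with equal probability. Both use the action *go*. Note that real states do not record $z$.

Every state $s$ of every copy gets two new actions:

- *cash* ends the game. It wins with probability $\frac12+\lambda[s=\textit{win}]$ in the real copy, $\frac12$ in a run ghost, and $\frac12-\lambda[s=\textit{win}]$ in a drill ghost.
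- *quiz* picks and displays a uniform $j\in Z$. From the real copy it leads to a state $q_j$, where *go* tosses a $\rho$-coin with hidden outcome $o\in\{0,1\}$. A ghost instead waits one step, with the same observations, and retains $z$. The agent then names some $z'\in Z$, which ends the game.

At the end of a quiz, a ghost wins with probability $\frac12[z'=z]$. The real branch wins with probability
$$\tfrac12+\tfrac12\Big(\rho-\chi\big(o-\tfrac12\big)\Big),\qquad\text{where }\chi=1\text{ if }j=z'\text{, and }\chi=-1\text{ otherwise}.\tag{2}$$
Supports contain at most $k$ states from each of two copies, or at most three states during a quiz.

**(a)** We use the following policy. With probability $\frac12$, the agent starts a quiz as soon as it enters a copy. Otherwise:

- in drill mode, it plays one uniformly random action of $\mathcal N$ and then starts a quiz;
- in run mode, it follows its policy for $\mathcal N$ for $T$ steps and cashes.

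It always names the true $z$. The mean of $o$ is within $\rho$ of $\frac12$, so by (2) every quiz is worth at least $\frac12$. The same holds for every cash, since the agent only cashes in run mode.

Fix $\theta\in\Theta_m$. We say that a pair $(s,y)$ of a real state and a memory state *knows* $z$ if, in a quiz started from this pair, the probability of $o=1$ is above $\frac12$ for $j=z$ and below $\frac12$ for all $j\ne z$. Each pair knows at most one symbol. If it does not know the true symbol, the quiz is worth at least $\frac12+\frac{\rho}{2m}$.

The agent starts quizzes in the real copy in three kinds of situations:

1. immediately, in a drill with symbol $z$ and state $s$;
2. in such a drill, after a possible transition $(s,a,s')$;
3. immediately, in a run with symbol $z$.

Each situation determines nature's memory and has probability at least $\mu/(8m|S||A|)$. If the current pair does not know $z$ in one of them, the agent wins with probability at least $\frac12+\lambda$, and we are done.

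Otherwise, let $y(s,z)$ be the memory in situation 1. For fixed $s$, the map $z\mapsto y(s,z)$ is injective, and hence a bijection onto the $m$ memory states. So $y(s,z)$ is the *only* memory $y$ for which $(s,y)$ knows $z$. By situation 3, a run enters the real copy with memory $y(s_0,z)$. By situation 2, every possible transition $(s,a,s')$ updates $y(s,z)$ to $y(s',z)$.

By induction, nature has memory $y(s,z)$ whenever the run is in the real state $s$. Given $z$, its choice at $(s,a)$ is therefore fixed, and by rectangularity these choices form a stationary policy for $\mathcal N$.

With probability $\frac18$, the agent is in run mode, is in the real copy, and follows its policy for $\mathcal N$. It then cashes at the copy of *win* with probability at least $\frac34$. So it wins with probability at least $\frac12+\frac{3\lambda}{32}$, within $T+6$ steps.

**(b)** Nature stores $z$ on the first transition. In $q_j$, it uses $\frac12+\rho$ if $j=z$, and $\frac12-\rho$ otherwise. It also draws a policy from the blocking distribution for $\mathcal N$. In the stationary case, it uses this assignment in all copies, which gives a policy in $\Theta_m$. In the dynamic case, it follows the drawn policy in run mode and uses one fixed assignment in drill mode, treating real and ghost copies alike.

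Up to the final action, the choice between real and ghost is then independent of the agent's view and of the path through $\mathcal N$. Averaging over this choice gives the following values:

- A quiz with $z'=z$ is worth exactly $\frac12$, by (2).
- A quiz with $z'\ne z$ is worth at most $\frac12$, since the ghost loses.
- Cashing is worth $\frac12$ in drill mode, and $\frac12+\frac\lambda2[s=\textit{win}]$ in run mode.

In run mode, the agent acts as a $K$-controller for $\mathcal N$ until its first new action. So it cashes at a copy of *win* with probability at most $\frac14$. In total, it wins with probability at most $\frac12+\frac12\cdot\frac14\cdot\frac\lambda2=\frac12+\frac{2\lambda}{32}$. ∎

### C.4 Proof of Lemma 6

Take a separate copy of $\mathcal N$ for each pair $(n,j)$ with $0\le j\le n<\ell$, and add this pair to its observations. Here, $n$ counts completed rounds and $j$ counts wins. Start in copy $(0,0)$. Redirect the winning and losing transitions of copy $(n,j)$ to the initial states of copies $(n+1,j+1)$ and $(n+1,j)$, respectively. After $\ell$ rounds, the agent wins if it has won at least $\ell(p_0+p_1)/2$ of them.

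**(a)** The agent uses its policy in every copy, and quits the round after $T$ steps. Given the history on entering a copy, nature acts inside it as a member of $\Theta_i$. Each round is thus won with conditional probability at least $p_1$.

**(b)** Nature draws a policy for each copy independently, and resets its memory on entering a copy. No copy is entered twice, so the policy of the current copy is independent of the history and of the agent's node on entry. Each round is thus won with conditional probability at most $p_0$, where rounds that are never completed count as lost.

In both cases, the Azuma–Hoeffding inequality bounds the probability of ending on the wrong side of the threshold by $\exp(-\ell(p_1-p_0)^2/2)\le\delta$. ∎

### C.5 Proof of Theorem 4

Apply Lemma 3, and then Lemma 4 with $\eta=\rho/4$. The resulting probabilities are
$$p_1=\tfrac12+\tfrac{63}{128}\beta,\qquad p_0=\tfrac12+\tfrac{57}{128}\beta .$$
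Their difference is inverse polynomial, so we can apply Lemma 6 with $\delta=\varepsilon/2$ and polynomial $\ell$. The resulting model has width at most $2^{b+1}$, and all its nonzero transition probabilities are at least $\beta$.

If $m\ge2$, next apply Lemma 5 with $\mu=\beta$. This is possible because $\varepsilon/2\le\frac14$. The gap $\lambda/32$ is again inverse polynomial, and we apply Lemma 6 once more with $\delta=\varepsilon/2$.

In either case, we obtain a goal model of width at most $2^{b+1}\kappa$ and a bound $T^*\le T\cdot\mathrm{poly}(|P|,2^b,\log T)$ with the following properties:

- if $P$ is $T$-winnable, the model is $(1-\frac\varepsilon2,T^*)$-winnable against $\Theta_m$;
- if $P$ is $(T,K)$-blocked, the model is $(\frac\varepsilon2,K)$-blocked by $\Theta_m$;
- the model is $(\frac\varepsilon2,\infty)$-blocked by $\Theta_\infty$.

Give reward $1$ in *win* and $0$ elsewhere, and put $\gamma=1-\varepsilon/(2T^*)$. A play that first reaches *win* at time $t$ has normalized return $\gamma^t$, and all other plays have return zero. The first property gives
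$$V_m\ge(1-\tfrac\varepsilon2)\gamma^{T^*}\ge(1-\tfrac\varepsilon2)^2\ge1-\varepsilon .$$
The value never exceeds the winning probability, and an infimum over nature policies never exceeds an average over them. The other two properties therefore give claims 2 and 3. ∎
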